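# Minimax testing of a density support when the density is unknown and rough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the support of $n$ independent observations in $[0,1]^N$ is a given boundary fragment. The alternatives are fragments with $\gamma$-Hölder edge, $\gamma\ge1$, separated from it in the measure of the symmetric difference. The density is an unknown nuisance parameter, bounded away from zero on its support. We assume that the null edge and the uniform density satisfy the constraints of the model strictly. If the density is bounded and $s$-Hölder, the minimax rate of the uniform case is retained if and only if $s\ge (N-1)/(2\gamma)$. Below this threshold we find the exact rate for every $s>0$ when $N=2,3$, and for all sufficiently small $s$ when $N\ge4$. Its exponent has infinitely many phase transitions, which accumulate at $s=0$. For bounded densities with no smoothness, the rate is $n^{-\gamma/(\gamma+N-1)}e^{-c\sqrt{\log n}}$ up to a power of $\log n$, with an explicit $c$. If the upper bound is also dropped, it is exactly $(n\log n)^{-\gamma/(\gamma+N-1)}$.

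*Keywords:* boundary fragment; minimax rate of testing; moment matching; nuisance density

## 1. Introduction

Let $X_1,\dots,X_n$ be independent points of $[0,1]^N$, $N\ge2$, with density $f$ and support $G$. Put $d=N-1$ and write $x=(y,x_N)$ with $y\in[0,1]^d$. For $\alpha>0$, let $[g]_\alpha$ be the smallest $L$ such that $|g(z)-p^g_y(z)|\le L|z-y|^\alpha$ for all $y,z$, where $p_y^g$ is the Taylor polynomial of $g$ at $y$ of degree $\lceil\alpha\rceil-1$. Fix $\gamma\ge1$, $L_1>0$ and $0<b_1<1/2$. The class $\mathscr G$ of *boundary fragments* consists of the sets
$$G=\{x:0\le x_N\le g(y)\},\qquad [g]_\gamma\le L_1,\quad b_1<g<1-b_1 .$$
The function $g$ is the *edge* of $G$. We write $d_1(G,G')$ for the Lebesgue measure of the symmetric difference, and set
$$\kappa=(N-1)/\gamma .$$

Fix $0<a<A$ and $L_2>0$. For $s>0$ and $A<\infty$, let $\mathscr F_s(G)$ be the class of densities $f=F1_G$ with $F:[0,1]^N\to[a,A]$ and $[F]_s\le L_2$. In $\mathscr F_0(G)$ the function $F$ is only measurable, and $A=\infty$ is allowed. Let $G_0\in\mathscr G$ have edge $g_0$, and put $f_0=1/\mathrm{leb}(G_0)$. We assume throughout that
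$$[g_0]_\gamma<L_1,\qquad a<f_0<A. \tag{1.1}$$

We test $H_0:G=G_0$ against $d_1(G,G_0)\ge\psi$, with $f\in\mathscr F_s(G)$ unknown under both hypotheses. The minimax risk is
$$R_n(\psi)=\inf_{\Delta}\Big[\sup_{f\in\mathscr F_s(G_0)}\mathbb P_f(\Delta=1)+\sup_{G\in\mathscr G:\,d_1(G,G_0)\ge\psi}\ \sup_{f\in\mathscr F_s(G)}\mathbb P_f(\Delta=0)\Big],$$
where the tests $\Delta$ may be randomized. We call $\psi_n$

- a *lower rate* if for each $\beta\in(0,1)$ there is $b>0$ with $\liminf R_n(b\psi_n)\ge\beta$;
- an *upper rate* if for each $\beta\in(0,1)$ there is $b'>0$ with $\limsup R_n(b'\psi_n)\le\beta$.

A sequence with both properties is the minimax rate of testing (MRT); see Ingster (1993).

For uniform densities, $G$ can be estimated in $d_1$ at the rate $n^{-1/(1+\kappa)}$ (Korostelev and Tsybakov 1993). Gayraud (2001) showed that testing is polynomially easier, with rate $n^{-\rho_*}$, where
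$$\rho_*=\frac{2+\kappa}{2+2\kappa}=\frac{\gamma+(N-1)/2}{\gamma+N-1}.$$
Reiß and Selk (2017) and Reiß and Wahl (2019) studied functionals and $L_p$ alternatives in a Poisson boundary model with known constant intensity. In Section 4.1.1 of her paper, Gayraud remarks that her rates persist for an unknown density that is smooth enough for the kernel method of Gayraud (1997).

We ask how much smoothness is needed, and what remains of the advantage of testing when it is lacking. The difficulty is that small holes in the support and dips in the density both thin out the sample near the edge. To our knowledge, the minimax cost of this ambiguity has not been determined. We show that a rough density can imitate the holes in the first $\ell$ moments of the point pattern, where $\ell$ grows without bound as $s\to0$.

Several of our tools come from other problems. Lower bounds by moment matching go back to Lepski *et al.* (1999) and earlier. Robins *et al.* (2008) used higher-order $U$-statistics against rough nuisance functions. For the support size of a discrete law, a gain of a logarithmic factor in the sample size is due to Valiant and Valiant (2011) and Wu and Yang (2019); see Ferreira Pinto and Harms (2024) and Wang (2026) for testing. Our statistic for $s=0$ adapts the Chebyshev estimator of Wu and Yang. The constant $\tau$ below also appears in the work of Ali (2026) on Poisson mixtures. For variance estimation under a rough design, Aronow and Lopatto (2026) match moments by writing kernels as sums of products. They obtain a factor $e^{-C\sqrt{\log n}}$ in a lower bound by balancing the number of matched moments against the occupancy of a cell. The same balance occurs here, and we obtain its constant from both sides.

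Section 2 defines the tests and Section 3 states the results. Section 4 contains further remarks, including the range of parameters left open when $N\ge4$. The proofs are in Section 5.

## 2. Definition of the test statistics

A sample of size $2n$ yields a Poisson process of intensity $nf$, except on an event whose probability tends to zero. Doubling $n$ changes our rates by bounded factors. We therefore define the tests for this process, and let $Y(E)$ be its number of points in $E$.

Let $u(x)=g_0(y)-x_N$ be the depth of $x$ below the null edge. Put
$$h_*=n^{-1/(1+\kappa)},\qquad M_*=h_*^{-\kappa}.$$
The dyadic cubes $Q\subset[0,1]^d$ of side $2^{-j}$ are said to have *level* $j$. With the constants $B$ and $i_0$ of Lemma 5.2, set
$$M_j=2^{jd},\quad h_j=B2^{-j\gamma},\quad v_j=h_j/M_j,\quad \lambda_j=nv_j .$$
Thus $M_j\asymp h_j^{-\kappa}$ and $\lambda_j\asymp nh_j^{1+\kappa}$. A cube $Q$ of level $j$ carries two cells of volume $v_j$,
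$$C_Q=\{y\in Q,\ 0\le u<h_j\},\qquad C'_Q=\{y\in Q,\ h_j\le u<2h_j\}.$$
Let $j_0$ be the largest $j$ with $\lambda_j\ge(\log n)^2$.

### 2.1. A preliminary test

We reject if a point lies outside $G_0$, or if some cell $C_Q$ of level $j_0+i_0$ is empty. This rule is part of each test below.

### 2.2. Tests for Hölder densities

Put $\bar s=\min(s,1)$ and fix an integer $K>(1+\kappa)/\bar s$. Let $t\ge1$, and define
$$H_k=n^{-(k+1)/\{1+k(1+\kappa+2s)\}},\qquad k\ge1,$$
which increases with $k$. The test uses a height $H$ and, for each level $j\ge j_0$ with $h_j>H$, an order $k_j$ and a weight $t_j$.

- If $s\ge\kappa/2$, take $H=h_*$, $k_j=K$ and $t_j=t(h_j/H)^{\kappa/4}$.
- If $s<\kappa/2$ and $s\le1$, take $H=H_1$. Let $k_j$ be the largest $k\in\{2,\dots,K\}$ with $H_{k-1}<h_j$, and put $t_j=t(h_j/H_{k_j-1})^{\kappa/4}$.

Shallow holes are detected by a finite difference of counts in strips:
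$$T=\sum_{i=0}^{\lceil s\rceil}(-1)^{i+1}\binom{\lceil s\rceil}{i}Y(I_i),\qquad I_i=\{iH\le u<(i+1)H\}.$$
Deeper holes are detected by comparing each cell with the one below it. With $(\cdot)_i$ the falling factorial and $k=k_j$, let
$$T_j=\lambda_j^{-k}\sum_{Q\text{ of level }j}U_k\big(Y(C_Q),Y(C_Q')\big),\qquad U_k(p,q)=\sum_{i=0}^k\binom ki(-1)^i(p)_i(q)_{k-i}.$$
Put $e_j=M_j(C_1h_j^{\bar s})^{k}$ and $\sigma_j=(M_j\lambda_j^{-k})^{1/2}$, where $C_1$ is a large constant. We reject if
$$T>C_1nH^{1+s}+t(nH)^{1/2},\quad\text{or}\quad T_j>2(e_j+t_j\sigma_j)\ \text{ for some }j. \tag{2.1}$$

### 2.3. Tests without smoothness

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $0<p<q$ put
$$\tau(p,q)=\log\frac{\sqrt q+\sqrt p}{\sqrt q-\sqrt p},\qquad\text{so that}\qquad \mathsf T_k\Big(\frac{q+p}{q-p}\Big)=\cosh\{k\tau(p,q)\}.$$
We now use the levels $j\ge j_0+i_0$ with $h_{j-i_0}>H$, and the following parameters. The constant $C_2$ is large and $c_0$ is small.

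- If $A<\infty$, take $H=1/n$, $[p_j,q_j]=[a\lambda_j,A\lambda_j]$ and $\tau=\tau(a,A)$. Put
$$x_j=\log\frac{C_2e^{2\tau}\log n}{\min(\lambda_j,1)},\qquad k_j=\Big\lfloor \frac{\log M_*}{x_j}\Big\rfloor,\qquad V_j=M_*e^{-2k_j\tau}.$$
- If $A=\infty$, take $H=(n\log n)^{-1/(1+\kappa)}$, $k_j=\lfloor c_0\log n\rfloor$, $[p_j,q_j]=[\min(a\lambda_j,1),3k_j]$ and $V_j=M_*^{1/2}$.

With $\tau_j=\tau(p_j,q_j)$, define
$$P_j(\mu)=\frac{1}{\cosh(k_j\tau_j)}\,\mathsf T_{k_j}\Big(\frac{q_j+p_j-2\mu}{q_j-p_j}\Big),\qquad W_j=\sum_{Q\text{ of level }j}P_j^{(Y(C_Q))}(0),$$
where $P^{(i)}$ is the $i$th derivative. We reject if, for some $j$,
$$W_j>2M_je^{-k_j\tau_j}+(M_jV_j)^{1/2}\log n. \tag{2.2}$$

## 3. Main results

All the statements assume $N\ge2$, $\gamma\ge1$ and (1.1).

**Theorem 3.1.** *Let $s>0$.*

*(i) If $s\ge\kappa/2$, the MRT is $n^{-\rho_*}$.*

*(ii) If $s<\kappa/2$, then $n^{-\rho'}$ is a lower rate, where*
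$$\rho'=1-\frac{\kappa(s+1)}{(2+\kappa)(2s+1)}<\rho_* .$$

**Remark 3.1.** The rate of the uniform case is thus retained exactly when $s\ge(N-1)/(2\gamma)$. In the plane, $s=1/2$ suffices for every $\gamma\ge1$.

For $k\ge1$ define
$$\rho_k=\frac{(k+1)(1+ks)}{1+k(1+\kappa+2s)} .$$
Put $s_1=\kappa/2$. For $k\ge2$, let $s_k$ be the positive root of
$$s(k-1)\{2+k(1+\kappa+2s)\}=\kappa. \tag{3.1}$$
The sequence $s_k$ decreases strictly, and $s_k\sim\kappa/\{(1+\kappa)k^2\}$.

**Theorem 3.2.** *Let $0<s<\kappa/2$, and let $\ell\ge1$ satisfy $s_{\ell+1}< s\le s_\ell$. Then $\rho_\ell=\min_k\rho_k$, and the following hold.*

*(i) If $s\le1$, then $n^{-\rho_\ell}$ is an upper rate.*

*(ii) If $\gamma s\ell<1$, then $n^{-\rho_\ell}$ is the MRT.*

*The condition in (ii) always holds when $N\in\{2,3\}$. For any $N$, it holds when $s\le s_N$.*

**Remark 3.2.** As a function of $s$, the exponent $\min(\rho_*,\min_k\rho_k)$ is continuous and changes slope at every $s_k$. As $s\to0$ it equals
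$$\frac1{1+\kappa}+\frac{2\sqrt{\kappa s}}{(1+\kappa)^{3/2}}+O(s),$$
and so it tends to the exponent for estimating $G$.

**Theorem 3.3.** *Let $s=0$.*

*(i) Let $A<\infty$, $\tau=\tau(a,A)$ and*
$$\psi_n=n^{-1/(1+\kappa)}\exp\Big\{-\frac{2}{1+\kappa}\sqrt{\kappa\tau\log n}\Big\}.$$
*Then $\psi_n$ is a lower rate, and $\psi_n(\log n)^C$ is an upper rate for some constant $C$.*

*(ii) If $A=\infty$, the MRT is $(n\log n)^{-1/(1+\kappa)}$.*

**Remark 3.3.** Even when only a lower bound on the density is known, the testing rate is faster than the estimation rate $n^{-1/(1+\kappa)}$. The gain is then the same as that of multiplying the sample size by $\log n$.

## 4. Additional remarks

### 4.1. Functionals of the support

Gayraud (2001) also considers the alternatives $|S(G)-S(G_0)|\ge\psi$, where $S(G)=\int_G\varphi$. If $0<\inf\varphi\le\sup\varphi<\infty$, all three theorems hold for these alternatives too. Indeed, $|S(G)-S(G_0)|\le d_1(G,G_0)\sup\varphi$ for every $G$. Our lower bounds use only subsets of $G_0$, for which $|S(G)-S(G_0)|\ge d_1(G,G_0)\inf\varphi$.

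In particular, each lower rate is also a lower bound for estimating $S(G)$. We do not claim matching upper bounds for estimation.

### 4.2. Origin of the exponents

Suppose that holes of depth $h$ occupy a fraction $\epsilon$ of $M\asymp h^{-\kappa}$ cells, and that a cell contains $\lambda\asymp nh^{1+\kappa}$ points on average. The density can vary by $h^s$ over the depth of a cell. It can therefore imitate $\ell$ moments of the holes when $\epsilon\asymp h^{s\ell}$. The next moment remains undetectable while $\epsilon^2M\lambda^{\ell+1}\lesssim1$. These two relations give $h=H_\ell$ and $\epsilon h=n^{-\rho_\ell}$.

Table 1 gives the first regimes for a Lipschitz edge in the plane.

**Table 1.** Exponent of the MRT for $N=2$, $\gamma=1$ (break points rounded)

| Range of $s$ | Matched moments | Exponent |
|---|---|---|
| $s\ge0.5$ | 0 | $3/4$ |
| $0.151$ to $0.5$ | 1 | $(2+2s)/(3+2s)$ |
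| $0.060$ to $0.151$ | 2 | $(3+6s)/(5+4s)$ |
| $0.032$ to $0.060$ | 3 | $(4+12s)/(7+6s)$ |

### 4.3. The range left open

When $N\ge4$, $s<\kappa/2$ and $\gamma s\ell\ge1$, we do not determine the MRT. Only Theorem 3.1(ii) and, for $s\le1$, Theorem 3.2(i) apply. If $\gamma>1$, an edge that stays below $g_0$ must leave it tangentially, so every hole has a thin rim. The condition $\gamma s\ell<1$ is what allows the density to imitate this rim. We expect, but have not proved, that the rim can be detected when $\gamma>1$ and $\gamma s\ell>1$, and that the exponent then changes.

## 5. Proofs

Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$, $G$, $f$, or the tuning parameters $t$ and $c_2$. By interpolation, the edges in $\mathscr G$ are uniformly Lipschitz, and $[F]_{\bar s}\le C$ when $s>0$.

### 5.1. Auxiliary results

#### 5.1.1. A scheme for the lower bounds

Given $h=h(n)\to0$, put $m=\lfloor(c_1/h)^{1/\gamma}\rfloor$. Divide $[0,1]^d$ into $M=m^d$ cubes $Q$ with centres $y_Q$, and put $\lambda=nh/M$. Then $M\asymp h^{-\kappa}$ and $\lambda\asymp nh^{1+\kappa}$. For $\theta\in[1/4,1/2]$ define
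$$\Phi_Q(x)=\{u(x)_+/h\}^{1/\gamma}+4m^2|y-y_Q|^2,\qquad O_Q(\theta)=\{x\in G_0:\Phi_Q(x)<\theta\}.$$

The *hole* $O_Q(\theta)$ has measure of order $h/M$. Deleting it lowers the edge by $h(\theta-4m^2|y-y_Q|^2)_+^\gamma$. This bump is supported at distance at least $1/(8m)$ from $\partial Q$. Any sum of such bumps, at most one per cube, has $[\,\cdot\,]_\gamma\le Chm^\gamma\le Cc_1$. By (1.1), we can fix $c_1\le1$ so that all the resulting sets belong to $\mathscr G$.

Choose the following objects:

- a law for $\theta$, with $\omega_Q$ the corresponding law of the function $1_{O_Q(\theta)}$;
- discrete signed measures $\nu_Q=\nu_Q^+-\nu_Q^-$ of total mass one, carried by functions $\phi$ with $-1\le\phi<1$ that vanish outside $Q\times[0,1]$;
- a number $\epsilon>0$ with $\epsilon\|\nu_Q\|\le1/2$, where $\|\cdot\|$ is the total variation;
- a bounded positive function $F_*$ on $G_0$.

Write $\delta_\phi$ for the point mass at $\phi$, and define the probability measures
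$$\pi_{0,Q}=\epsilon\nu_Q^++(1-\epsilon\|\nu_Q^+\|)\delta_0,\qquad \pi_{1,Q}=\epsilon\omega_Q+\epsilon\nu_Q^-+(1-\epsilon\|\nu_Q^+\|)\delta_0 .$$
Under prior $i$, draw the $\phi_Q$ independently from $\pi_{i,Q}$ and set $\tilde f=F_*(1-\sum_Q\phi_Q)1_{G_0}$. The support $G$ of $\tilde f$ is $G_0$ minus the holes drawn, so $G=G_0$ under prior 0. We call the construction *admissible* if, under both priors, $\int\tilde f\to1$ uniformly and $\tilde f/\int\tilde f\in\mathscr F_s(G)$. Put
$$\Gamma_{Q,k}=\int\phi^{\otimes k}\,\mathrm d(\omega_Q-\nu_Q)(\phi),\qquad \Xi=2\epsilon^2\sum_Q\sum_{k\ge1}\frac{(2n)^k}{k!}\int_{G_0^k}\Gamma_{Q,k}^2\,F_*^{\otimes k}.$$

**Lemma 5.1.** *If the construction is admissible and $\epsilon M\to\infty$, then*
$$R_n(c\epsilon h)\ge1-(e^{\Xi}-1)^{1/2}-o(1).$$

*Proof.* A Poisson process of intensity $2n\tilde f$ has at least $n$ points with probability tending to one. Given their number, the points are independent with density $\tilde f/\int\tilde f$. It therefore suffices to bound the risk in the Poisson model.

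In the column over $Q$, let $\Lambda_\phi$ be the likelihood ratio of the intensity $2nF_*(1-\phi)$ to the intensity $2nF_*$. Under the latter,
$$\mathbb E\Lambda_\phi\Lambda_{\phi'}=\exp\Big(2n\int_{G_0}\phi\phi'F_*\Big).$$
Put $Z_i=\int\Lambda_\phi\,\mathrm d\pi_{i,Q}$. The atom at zero gives $Z_0\ge1/2$, and $\pi_{1,Q}-\pi_{0,Q}=\epsilon(\omega_Q-\nu_Q)$ has total mass zero. Expanding the exponential, we get
$$\mathbb E\frac{(Z_1-Z_0)^2}{Z_0}\le2\mathbb E(Z_1-Z_0)^2=2\epsilon^2\sum_{k\ge1}\frac{(2n)^k}{k!}\int_{G_0^k}\Gamma_{Q,k}^2F_*^{\otimes k}.$$
The columns are independent, so the $\chi^2$-divergence between the two mixtures is at most $e^\Xi-1$. Under prior 1 the number of holes is binomial with parameters $(M,\epsilon)$. Hence $d_1(G,G_0)\ge c\epsilon h$ with probability tending to one, and the lemma follows. ∎

For $s>0$ we always take $F_*=f_0$. By (1.1), the construction is then admissible if the atoms of the $\nu_Q$ tend to zero uniformly and every sum of atoms, at most one per cube, has $[\,\cdot\,]_s\le L_2/(2f_0)$.

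Suppose also that $\lambda=O(1)$, and that each $\Gamma_{Q,k}$ with $k>\ell$ is bounded by $C$ and supported in a subset of $G_0^k$ of measure at most $(Ch/M)^k$. Then
$$\text{the terms with }k>\ell\text{ contribute at most }C\epsilon^2M\lambda^{\ell+1}\text{ to }\Xi. \tag{5.1}$$

#### 5.1.2. Decomposition of an alternative

For $G\in\mathscr G$ put $\xi=g_0-g$, so that $d_1(G,G_0)=\int|\xi|$. Call a cube $Q$ of level $j$ *deficient* if $\sup_Q|\xi|\le h_j$ and $Q$ contains a cube of level $j+i_0$ on which $\xi>h_{j+i_0}$. Let $D_j$ be the number of deficient cubes of level $j$.

**Lemma 5.2.** *The constants $B$ and $i_0$ can be chosen, depending only on $d,\gamma,L_1$, so that the following hold.*

*(a) If $Q$ has level $j$ and $\sup_Q|\xi|>h_{j+1}$, then $Q$ contains a cube of level $j+i_0$ on which either $\xi>h_{j+i_0}$ or $\xi<-h_{j+i_0}$.*

*(b) If $\|\xi\|_\infty\le h_{j_0}$, then for every $H>0$,*
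$$\int(\xi-H)_+\le C\int\xi_-+\sum_{j\ge j_0:\,h_j>H}D_jv_j. \tag{5.2}$$

*Proof.* (a) Let $\bar\xi=\sup_Q|\xi|$, and let $P$ be the Taylor polynomial of $\xi$ at the centre of $Q$. If $B$ is large, then on $Q$
$$|\xi-P|\le2L_1(\sqrt d\,2^{-j})^\gamma\le h_{j+1}/8\le\bar\xi/8.$$
Thus $|P|\le2\bar\xi$ on $Q$, and Markov's inequality for polynomials gives $|\nabla P|\le C2^j\bar\xi$ there. For $i_0\ge2$ large, $\xi$ therefore varies by at most $\bar\xi/2$ on any subcube of level $j+i_0$. Take a subcube whose closure contains a maximizer of $|\xi|$. On it, $\xi$ has constant sign and $|\xi|\ge\bar\xi/2>h_{j+i_0}$.

(b) Among the cubes of levels $j\ge j_0$ with $\sup_Q|\xi|>h_{j+1}$, select the maximal ones. They are disjoint and cover $\{\xi\ne0\}$. Each satisfies $\sup_Q|\xi|\le h_j$, by maximality if $j>j_0$ and by assumption if $j=j_0$. It therefore contributes at most $v_j$ to the left side of (5.2), and nothing if $h_j\le H$. If it is not deficient, (a) gives $\int_Q\xi_-\ge v_{j+i_0}\ge cv_j$. ∎

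Call $G$ *regular* if $\|\xi\|_\infty\le h_{j_0}$ and $\int\xi_-\le(\log n)/n$. Under $H_0$, the preliminary test rejects with probability at most $M_{j_0+i_0}\exp(-a\lambda_{j_0+i_0})\to0$.

If $G$ is not regular, Lemma 5.2(a) shows that either a cell of level $j_0+i_0$ misses $G$, or $\mathrm{leb}(G\setminus G_0)>(\log n)/n$. The preliminary test then rejects with probability at least $1-n^{-a}$. We may thus restrict attention to regular $G$. All our rates are of larger order than $(\log n)/n$.

#### 5.1.3. The test of Section 2.2

Put $w_k(h)=n^{-k/2}h^{1+\kappa/2-k(1+\kappa)/2}$. For $k\ge2$, the function $h^{\kappa/2}w_k(h)$ is nonincreasing.

**Lemma 5.3.** *Let $s>0$, let $G$ be regular and let $f\in\mathscr F_s(G)$. Outside an event of probability at most $Ct^{-2/K}$, the rule (2.1) accepts if $G=G_0$, and its acceptance implies*
$$d_1(G,G_0)\le C\Big[\frac{\log n}n+H^{1+s}+t\Big(\frac Hn\Big)^{1/2}+\sum_j\big\{h_j^{1+\bar sk_j}+t_jw_{k_j}(h_j)\big\}\Big]. \tag{5.3}$$

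*Proof.* Fix a level $j$, write $k=k_j$, and put $z_Q=v_j^{-1}(\int_{C'_Q}f-\int_{C_Q}f)$. Compare $f$ at the depths $u$ and $u+h_j$. If the upper point belongs to $G$, so does the lower one. Hence, for $C_1$ large,

- $z_Q\ge-C_1h_j^{\bar s}$ for every $Q$;
- $|z_Q|\le C_1h_j^{\bar s}$ if $G=G_0$;
- $z_Q\ge av_{j+i_0}/v_j-C_1h_j^{\bar s}\ge c$ if $Q$ is deficient, since then $C_Q'\subset G$.

Let $Y,Y'$ be independent Poisson variables with means $\mu,\mu'$. The generating function of $U_k(Y,Y')/k!$ is $\mathcal U(z)=(1-z)^Y(1+z)^{Y'}$, and
$$\mathbb E\,\mathcal U(z)\mathcal U(z')=\exp\{(\mu'-\mu)(z+z')+(\mu+\mu')zz'\}.$$
Comparing coefficients gives
$$\mathbb EU_k=(\mu'-\mu)^k,\qquad\operatorname{var}U_k=\sum_{i=1}^k\binom ki^2i!\,(\mu+\mu')^i(\mu'-\mu)^{2(k-i)}.$$
Put $\Sigma_j=\sum_Q|z_Q|^k$. Then $\Sigma_j-2e_j\le\mathbb ET_j=\sum_Qz_Q^k\le\Sigma_j$. By Hölder's inequality and $\sum_Q|z_Q|^{2k}\le\Sigma_j^2$,
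$$\operatorname{var}T_j\le C\sum_{i=1}^k\lambda_j^{-i}\sum_Q|z_Q|^{2(k-i)}\le C\sum_{i=1}^k\sigma_j^{2i/k}\Sigma_j^{2-2i/k}\le Ct_j^{-2/K}(\Sigma_j+t_j\sigma_j)^2 .$$
For each of the at most $K$ orders, the weights $t_j$ form a geometric progression with smallest term at least $t$. By Chebyshev's inequality, outside an event of probability at most $Ct^{-2/K}$,
$$|T_j-\mathbb ET_j|\le(\Sigma_j+t_j\sigma_j)/4\quad\text{for all }j.$$

Suppose that these inequalities hold. If $G=G_0$, then $\Sigma_j\le e_j$ and no $T_j$ exceeds its threshold. In general, acceptance implies $cD_j\le\Sigma_j\le6(e_j+t_j\sigma_j)$. Multiplying by $v_j$, we obtain
$$D_jv_j\le C\{h_j^{1+\bar sk_j}+t_jw_{k_j}(h_j)\}. \tag{5.4}$$

We turn to $T$. A vertical difference of $F$ of order $\lceil s\rceil$ and step $H$ is at most $C_1H^s$ in absolute value. Thus $|\mathbb ET|\le C_1nH^{1+s}$ if $G=G_0$. In general, accounting for the part of each strip that lies outside $G$,
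$$\mathbb ET/n\ge a\int\min(\xi_+,H)-2^{\lceil s\rceil}A\int(\xi-H)_+-C_1H^{1+s}.$$
Also $\operatorname{var}T\le CnH$, so $|T-\mathbb ET|\le t(nH)^{1/2}$ with probability at least $1-Ct^{-2}$. On this event $T$ stays below its threshold if $G=G_0$, and acceptance implies
$$\int\min(\xi_+,H)\le C\Big\{H^{1+s}+t(H/n)^{1/2}+\int(\xi-H)_+\Big\}.$$
Since $|\xi|=\xi_-+\min(\xi_+,H)+(\xi-H)_+$, (5.2) and (5.4) give (5.3). ∎

Finally, $h_{j_0}\le h_*(\log n)^C$, so the choice of $K$ gives
$$\sum_{j\ge j_0}h_j^{1+\bar sK}\le1/n. \tag{5.5}$$

### 5.2. Proof of Theorem 3.1

#### 5.2.1. Lower bounds

For (i), take $\theta=1/2$, $\nu_Q=\delta_0$, $h=h_*$ and $\epsilon=c_2M^{-1/2}$. By (5.1) with $\ell=0$, we have $\Xi\le Cc_2^2$. Moreover $\epsilon M\to\infty$ and $\epsilon h\asymp c_2n^{-\rho_*}$. Apply Lemma 5.1 with $c_2$ small.

For (ii), take $\theta=1/2$ and
$$h=n^{-2(s+1)/\{(2s+1)(2+\kappa)\}},\qquad r=c_2n^{-1/(2s+1)},\qquad \eta=c_3r^s,\qquad\epsilon=\eta/6 .$$
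Since $s<\kappa/2$, we have $r=o(h)$ and $h\le h_*$. Let $\zeta_Q$ be the convolution of $1_{O_Q(1/2)}$ with a smooth probability kernel of radius $r$. It vanishes outside the column over $Q$. Put
$$\nu_Q=\delta_0+\eta^{-1}(\delta_{\eta\zeta_Q}-\delta_0),$$
so that $\|\nu_Q\|\le3/\eta$. Any sum of the $\zeta_Q$ is a mollified indicator, and hence has $[\,\cdot\,]_s\le Cr^{-s}$. The construction is therefore admissible for a small fixed $c_3$.

The function $\Gamma_{Q,1}=1_{O_Q(1/2)}-\zeta_Q$ is supported within distance $r$ of two uniformly Lipschitz graphs over $Q$. Thus $\int\Gamma_{Q,1}^2\le Cr/M$. For $k\ge2$ we have $|\Gamma_{Q,k}|\le1$, and (5.1) applies with $\ell=1$. Since $M\lambda^2\asymp n^{2s/(2s+1)}$,
$$\Xi\le C\epsilon^2(nr+M\lambda^2)\le C(c_2^{2s+1}+c_2^{2s}).$$
For fixed $c_2$, we have $\epsilon M\asymp M^{1/2}/\lambda\to\infty$ and $\epsilon h\asymp n^{-\rho'}$. Lemma 5.1 with $c_2$ small proves the claim. The inequality $\rho'<\rho_*$ reduces to $2s<\kappa$.

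#### 5.2.2. Upper bound

Let $s\ge\kappa/2$, so that $H=h_*$. Then
$$H^{1+s}\le(H/n)^{1/2}=w_K(H)=n^{-\rho_*}.$$
Also $t_jw_K(h_j)\le t\,w_K(H)(H/h_j)^{\kappa/4}$, and these bounds form a geometric series. With (5.5), the right side of (5.3) is at most $Ctn^{-\rho_*}$. Given $\beta$, choose $t$ large and then $b'>Ct$. ∎

### 5.3. Proof of Theorem 3.2

Clearing denominators shows that, for $k\ge2$, the difference $\rho_k-\rho_{k-1}$ has the sign of
$$s(k-1)\{2+k(1+\kappa+2s)\}-\kappa .$$
This expression increases with $k$, so $\rho_\ell=\min_k\rho_k$.

We also have
$$2s\ell<\kappa. \tag{5.6}$$
This is assumed if $\ell=1$. If $\ell\ge2$, it follows from $s\le s_\ell$, (3.1) and $(\ell-1)(\ell+2)\ge2\ell$. For $N\le3$, (5.6) gives $\gamma s\ell<d/2\le1$. If $s\le s_N$, then $\ell\ge N$. In that case (3.1) gives $s\ell(\ell-1)<\kappa$, so that $\gamma s\ell<d/(\ell-1)\le1$.

The condition $\gamma s\ell<1$ implies $s<1$. It thus remains to prove (i) and the lower bound in (ii).

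#### 5.3.1. Lower bound

The indicator of a hole is discontinuous. The next lemma shows that, once the size of the hole is randomized, its moments of low order are signed mixtures of moments of Hölder functions.

**Lemma 5.4.** *Let $\theta$ have a $C^\infty$ density $w$ supported in $[1/4,1/2]$. Let $k\ge1$ and $0<\sigma<1/k$. There are summable real numbers $\beta_i$ and functions $\zeta_i$ on $[0,\infty)$ such that $|\zeta_i|\le1$, $[\zeta_i]_\sigma\le1$, $\zeta_i=0$ on $[3/4,\infty)$, and*
$$\mathbb P(\theta>\max(p_1,\dots,p_k))=\sum_i\beta_i\,\zeta_i(p_1)\cdots\zeta_i(p_k)\qquad\text{for all }p_1,\dots,p_k\ge0. \tag{5.7}$$

*Proof.* Let $J$ be the 2-periodic function equal to 1 on $[-1,0)$ and to 0 on $[0,1)$. Its Fourier coefficients satisfy $|\hat J(q)|\le(1+|q|)^{-1}$. On $[0,1]^k$, the left side of (5.7) equals the continuous periodic function $\int w(\theta)\prod_iJ(p_i-\theta)\,\mathrm d\theta$. The Fourier coefficients of this function are
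$$\hat w(q_1+\dots+q_k)\prod_i\hat J(q_i),\qquad\text{where }\hat w(q)=\int w(\theta)e^{-\mathrm i\pi q\theta}\,\mathrm d\theta .$$
Put $\alpha(q)=(1+|q|)^{\sigma-1}$. Young's convolution inequality on $\mathbb Z$ gives
$$\sum_{q\in\mathbb Z^k}|\hat w(q_1+\dots+q_k)|\prod_i|\hat J(q_i)|(1+|q_i|)^\sigma\le\|\hat w\|_1\|\alpha^{*k}\|_\infty\le\|\hat w\|_1\|\alpha\|_{k/(k-1)}^k .$$
The last norm is finite because $\sigma k<1$; for $k=1$ it is the supremum norm.

Let $\chi$ be a Lipschitz function equal to 1 on $[0,1/2]$ and to 0 on $[3/4,\infty)$. Multiplication by $\prod_i\chi(p_i)$ leaves the left side of (5.7) unchanged. The functions $\chi(p)\cos(\pi qp)$ and $\chi(p)\sin(\pi qp)$ have supremum norm and $\sigma$-Hölder constant at most $C(1+|q|)^\sigma$. Taking real parts in the Fourier series and normalizing, we represent the left side as a summable combination of products $\zeta^{(1)}\otimes\dots\otimes\zeta^{(k)}$ whose factors have the required properties.

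The left side is symmetric, so each product may be replaced by its symmetrization. By polarization, the symmetrization equals
$$\frac{k^k}{2^kk!}\sum_{\varsigma\in\{-1,1\}^k}\varsigma_1\cdots\varsigma_k\Big(\frac1k\sum_i\varsigma_i\zeta^{(i)}\Big)^{\otimes k}.$$
This proves (5.7). ∎

Apply the lemma with $\sigma=\gamma s$ and $k=1,\dots,\ell$, obtaining $\beta_{k,i}$ and $\zeta_{k,i}$. By the invertibility of the Vandermonde matrix, there are numbers $\alpha_{k,q}$ with
$$\sum_{q=0}^\ell\alpha_{k,q}(q/\ell)^p=1_{\{p=k\}},\qquad 0\le p\le\ell .$$
Take $h=H_\ell$ and $\eta=c_3h^s$, and define
$$\nu_Q=\delta_0+\sum_{k=1}^\ell\eta^{-k}\sum_{q=0}^\ell\sum_i\alpha_{k,q}\beta_{k,i}\,\delta_{\eta(q/\ell)\,\zeta_{k,i}\circ\Phi_Q}.$$
This measure has total mass one, and $\|\nu_Q\|\le C\eta^{-\ell}$. For $1\le p\le\ell$, its $p$th moment is $\sum_i\beta_{p,i}(\zeta_{p,i}\circ\Phi_Q)^{\otimes p}$. By (5.7), this is the $p$th moment of $\omega_Q$ on $G_0^p$. Hence $\Gamma_{Q,p}=0$ on $G_0^p$ for $p\le\ell$. For $p>\ell$,
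$$|\Gamma_{Q,p}|\le1+\eta^p\|\nu_Q\|\le C .$$
Within $G_0$, all the functions involved are supported in $\{y\in Q,\ 0\le u\le h\}$.

We check admissibility. Since $u$ is Lipschitz and $m\le1/h$, we have $[\min(\Phi_Q,1)]_{1/\gamma}\le Ch^{-1/\gamma}$. As $\zeta_{k,i}$ is $\gamma s$-Hölder, it follows that $[\zeta_{k,i}\circ\Phi_Q]_s\le Ch^{-s}$. These functions vanish near the sides of their columns. Any sum of atoms thus has $[\,\cdot\,]_s\le Cc_3$, and we fix $c_3$ small.

Take $\epsilon=c_2\eta^\ell$, with $c_2$ small enough that $\epsilon\|\nu_Q\|\le1/2$. By (5.6), $h\le h_*$ and $\epsilon M\to\infty$. By (5.1),
$$\Xi\le C\epsilon^2M\lambda^{\ell+1}\le Cc_2^2\,n^{\ell+1}h^{1+\ell(1+\kappa+2s)}=Cc_2^2 .$$
Since $\epsilon h\asymp c_2H_\ell^{1+s\ell}=c_2n^{-\rho_\ell}$, Lemma 5.1 gives the lower bound.

#### 5.3.2. Upper bound

Here $\bar s=s$ and $H=H_1$. The heights $H_k$ satisfy
$$H_k^{1+sk}=w_{k+1}(H_k)=n^{-\rho_k}.$$
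Since $2s<\kappa$, we have $(H/n)^{1/2}\le H^{1+s}=n^{-\rho_1}$.

Consider the levels with $k_j=k$. For these,
$$t_jw_k(h_j)\le t\,n^{-\rho_{k-1}}(H_{k-1}/h_j)^{\kappa/4},$$
and the sum of these terms is at most $Ctn^{-\rho_{k-1}}$. If $k<K$, then $h_j\le H_k$, so the terms $h_j^{1+sk}$ sum to at most $Cn^{-\rho_k}$. For $k=K$ we use (5.5).

The right side of (5.3) is therefore at most $Ct\max_kn^{-\rho_k}=Ctn^{-\rho_\ell}$. We conclude as in Section 5.2.2. ∎

### 5.4. Proof of Theorem 3.3

#### 5.4.1. Lower bounds

Take $\theta=1/2$ and write $O_Q=O_Q(1/2)$. The integer $\ell$ and the interval $[a',A']$ are chosen below. Let $F_*=A'$ on $\bigcup_QO_Q$ and $F_*=f_0$ elsewhere.

Let $a_0,\dots,a_\ell\in[a',A']$ be the images of the extremal points of $\mathsf T_\ell$ under the affine map from $[-1,1]$. Lagrange's formula gives weights $\alpha_i$ such that $P(0)=\sum_i\alpha_iP(a_i)$ for every polynomial $P$ of degree at most $\ell$. These weights alternate in sign. Applying the formula to the rescaled $\mathsf T_\ell$ therefore gives
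$$\sum_i|\alpha_i|=\cosh\{\ell\tau(a',A')\}.$$
Put
$$\nu_Q=\sum_i\alpha_i\,\delta_{(1-a_i/A')1_{O_Q}},\qquad\epsilon=\frac1{2\cosh\{\ell\tau(a',A')\}} .$$
Then $\Gamma_{Q,k}=0$ for $k\le\ell$, and $\epsilon|\Gamma_{Q,k}|\le1_{O_Q}^{\otimes k}$ for all $k$. Hence
$$\Xi\le2M\sum_{k>\ell}\frac{\mu^k}{k!},\qquad\mu=2nA'\,\mathrm{leb}(O_Q)\le CA'nh^{1+\kappa}. \tag{5.8}$$
On $O_Q$, the function $\tilde f$ either vanishes or takes a value in $[a',A']$. Moreover $\int\tilde f=1+O(A'h)$.

*Case $A<\infty$.* Take
$$\ell=\Big\lceil\Big\{\frac{\log M_*}{(1+\kappa)\tau}\Big\}^{1/2}\Big\rceil,\qquad h=h_*M_*^{-1/\{(1+\kappa)\ell\}},$$
and $[a',A']=[a(1+\sqrt h),A(1-\sqrt h)]$. The construction is admissible, and $\ell\tau(a',A')=\ell\tau+o(1)$. We have $\mu\le CM_*^{-1/\ell}$ and $M\le CM_*^{1+1/\ell}$. Thus (5.8) gives $\Xi\le C^\ell/\ell!\to0$. Finally, $\epsilon M\to\infty$ and
$$\epsilon h\ge ch_*\exp\Big\{-\ell\tau-\frac{\log M_*}{(1+\kappa)\ell}\Big\}\ge c\psi_n,$$
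because $\log M_*=\kappa\log n/(1+\kappa)$.

*Case $A=\infty$.* Take $\ell=\lceil\log n\rceil$, $[a',A']=[2a,2a\ell^2]$ and $h=c_2(n\log n)^{-1/(1+\kappa)}$. The construction is admissible. Since $\tau(a',A')=\log\{(\ell+1)/(\ell-1)\}$, we have $\epsilon\ge c$. For $c_2$ small, $\mu\le\ell/e^2$, so that $\mu^k/k!\le e^{-k}$ for $k>\ell$. Hence $\Xi\le2Me^{-\ell}\to0$.

In both cases Lemma 5.1 gives the lower bound.

#### 5.4.2. Upper bounds

Fix a level, and write $k,p,q,P$ for $k_j,p_j,q_j,P_j$. If $Y$ is Poisson with mean $\mu$, Taylor's formula gives
$$\mathbb EP^{(Y)}(0)=e^{-\mu}P(\mu).$$
This function equals 1 at zero, is positive on $[0,p]$, and is at most $2e^{-k\tau_j}$ in absolute value on $[p,q]$.

When $A=\infty$, the last bound extends to $\mu>q=3k$. Indeed, the argument $z$ of $\mathsf T_k$ then satisfies $1\le|z|\le\mu/k$, and so $|\mathsf T_k(z)|\le(2\mu/k)^k\le e^\mu$.

For complex $z$ we have $|\mathsf T_k(z)|\le(2|z|+1)^k$. The ratio $p/q$ is bounded away from one, so Cauchy's inequality on the circle $|\mu|=q$ yields
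$$|P^{(i)}(0)|\le i!\,q^{-i}C^k,\qquad 0\le i\le k .$$
If $A<\infty$, every cell has $\mu\le q$, and $k\le\log n$. Hence, for $C_2$ large,
$$\mathbb E\{P^{(Y)}(0)\}^2\le C^{2k}\sum_{i\le k}i!\,q^{-i}\le\Big\{\frac{C_2\log n}{\min(\lambda_j,1)}\Big\}^k=e^{k(x_j-2\tau)}\le V_j .$$
If $A=\infty$, then $|P^{(Y)}(0)|\le C^k$ with an absolute constant $C$. The second moment is again at most $V_j$ if $c_0$ is small.

There are $O(\log n)$ levels. By Chebyshev's inequality, with probability $1-O(1/\log n)$,
$$|W_j-\mathbb EW_j|\le(M_jV_j)^{1/2}\log n\quad\text{for all }j.$$
Suppose that this holds. Under $H_0$ every cell has $\mu\ge p$, so the rule (2.2) accepts. In general, each deficient cube of level $j-i_0$ provides a cell of level $j$ with $\mu=0$. Thus $\mathbb EW_j\ge D_{j-i_0}-2M_je^{-k_j\tau_j}$. By (5.2), acceptance for a regular $G$ implies
$$d_1(G,G_0)\le H+\frac{C\log n}{n}+C\sum_jh_j\big\{e^{-k_j\tau_j}+(V_j/M_j)^{1/2}\log n\big\}. \tag{5.9}$$
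At all the levels used, $M_j\ge M_*(\log n)^{-C}$ and $h_j\le h_*(\log n)^C$.

*Case $A<\infty$.* We have $h_j\asymp h_*\lambda_j^{1/(1+\kappa)}\le h_*(\log n)^Ce^{-x_j/(1+\kappa)}$. By the definitions of $k_j$ and $V_j$, each term of the sum in (5.9) is at most
$$h_*(\log n)^C\exp\Big\{-\frac{x_j}{1+\kappa}-\frac{\tau\log M_*}{x_j}\Big\}\le(\log n)^C\psi_n,$$
where we used the inequality of arithmetic and geometric means. Summing over the $O(\log n)$ levels proves (i).

*Case $A=\infty$.* The ratio $h_j/H$ is at most a power of $\log n$, while $V_j/M_j\le n^{-c}$. The terms containing $V_j$ therefore sum to $o(H)$. Next, $\tau_j\ge2(p_j/q_j)^{1/2}$, so that $k_j\tau_j\ge(k_jp_j)^{1/2}$.

The levels with $a\lambda_j\ge1$ contribute at most $H(\log n)^Ce^{-c\sqrt{\log n}}=o(H)$. At the other levels, $k_jp_j\ge c\lambda_j\log n\ge c(h_j/H)^{1+\kappa}$. Their contribution is at most
$$\sum_jh_j\exp\{-c(h_j/H)^{(1+\kappa)/2}\}\le CH .$$
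The right side of (5.9) is thus $O(H)$, which proves (ii). ∎
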